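# POLYNOMIAL NONEXPANSIVE MAPPINGS OF THE HILBERT BALL AND THE SHARP SMOOTHNESS EXPONENT FOR STRONG CONVERGENCE OF GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how much regularity forces an unmodified iteration to converge in norm in a Hilbert space. For every polynomial nonexpansive self-mapping of a closed ball, the Cesàro means converge strongly, and so does Mann's iteration with nonsummable parameters bounded away from 1. For convex minimization we find the critical exponent. Suppose that, near one minimizer and uniformly on lines through it, the objective is approximable by polynomials of degree $d$ with error $O(e^{-cd^{4/3}})$. Then the proximal point method, and gradient descent with steps at most the inverse Lipschitz constant of the gradient, converge strongly whenever the steps are nonsummable. For each $s\in(1,4/3)$ there is an entire convex function, approximable with error $O(e^{-cd^{s}})$, for which gradient descent converges only weakly from some starting point. In particular, analyticity does not imply strong convergence of Mann's iteration or of Cesàro means.

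**KEYWORDS:** Mann iteration; Strong convergence; Polynomial mapping; Nonlinear ergodic theorem; Gradient descent; Split common fixed point problem.

**AMS Subject Classification:** 47H09, 47H25, 47J26, 90C25.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ be nonexpansive with a fixed point. Mann's iteration is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n. \tag{1.1}$$
Under the usual conditions on $\alpha_n$ it converges weakly, as do the Cesàro means of $T^nx_0$ [1]. For linear $T$ both converge strongly.

In 1975, Genel and Lindenstrauss [14] showed that (1.1) need not converge in norm. Counterexamples followed for gradient flows [3], the proximal point method [17] and alternating projections [19]. Recently, Bauschke and Tung [7, 8] gave examples for Cesàro means of firmly nonexpansive iterates and of alternating projections. To our knowledge, no analytic counterexample has been given.

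In the positive direction, strong convergence holds for odd mappings [2, 5] and for gradient flows of even convex functions [13]. Brezis and Browder [12] and Gripenberg [16] replaced oddness by inequalities involving pairs of points. Okochi [22] replaced evenness by a one-sided comparison. The Łojasiewicz inequality, the usual tool for analytic functions, can fail in infinite dimensions [18].

Following Măruşter [21] and Gibali [15], Bello, Chidume and Isyaku [9] sought strong convergence of an unmodified scheme for split common fixed points. They imposed a sign condition involving a vector $\sigma$. Their argument needs $\langle x_0-x^*,\sigma\rangle>0$, where $x^*$ is the weak limit of the orbit. Since the sign condition makes $\langle x_k,\sigma\rangle$ nondecreasing, this cannot occur, and a different hypothesis is needed. Other authors change the algorithm. For example, Inchan [20] adds a viscosity term to the means of a semigroup.

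The purpose of this paper is to determine when regularity of the data is such a hypothesis. We prove three results, none of which assumes compactness or an error bound.

1. For a polynomial nonexpansive self-mapping of a ball, or one with a fixed point interior to its domain, the Cesàro means converge strongly. So does (1.1) when $\sup\alpha_n<1$ and $\sum\alpha_n=\infty$ (Theorem 3.3). There is a companion result for polynomial maximal monotone operators (Theorem 3.4).
2. For convex functions, polynomial approximation at rate $e^{-cd^{4/3}}$ near a single minimizer gives strong convergence of the standard gradient and proximal schemes with nonsummable steps (Theorem 3.7).
3. For gradient descent, $4/3$ cannot be replaced by a smaller exponent, even among entire convex functions (Theorem 3.9).

Section 2 collects the tools, Section 3 contains the main results, and Section 4 concludes.

## 2. Preliminaries

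We write $B(p,r)$ for a closed ball and $t_-=\max\{-t,0\}$. The letters $c,C$ in estimates denote positive constants that may change from line to line.

**Definition 2.1.** A mapping $A:D\subset H\to H$ is *polynomial of degree at most $d$* if $Ax=\sum_{k=0}^dA_k(x,\dots,x)$ on $D$, where each $A_k$ is $k$-linear on the span of $D$. We take $d\ge1$ and do not assume that the $A_k$ are bounded.

**Definition 2.2.** A function $f$ has *property $(P_s)$ at $p$* if there are $\rho,c,C>0$ such that, for every unit vector $v$ and every $d\geq1$, some real polynomial $P$ of degree at most $d$ satisfies
$$|f(p+tv)-P(t)|\le Ce^{-cd^s}\qquad(|t|\le\rho).$$

Analytic functions have $(P_1)$, and polynomials have $(P_s)$ for every $s$.

**Lemma 2.3.** *The following facts are known.*

(i) ([1], [6]) *A nonexpansive self-mapping of a closed ball has a fixed point. If a nonexpansive $T:C\to C$ has a fixed point, then the Cesàro means of $T^nx_0$ converge weakly to a fixed point. So does (1.1) if $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$.*

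(ii) ([4], [11]) *Let $A:D\to H$ be single-valued and maximal monotone, with a zero. It generates a nonexpansive semigroup $S(t)$ on $\overline D$, whose means $t^{-1}\int_0^tS(\tau)x\,d\tau$ converge weakly to a zero. For $x\in D$, the orbit is Lipschitz, stays in $D$ and solves $x'=-Ax$ almost everywhere.*

**Lemma 2.4.** ([23]) *Let $Q_d$ be the Chebyshev polynomial of degree $d$. If $P$ has degree at most $d$ and $|P|\le1$ on $[0,1]$, then*
$$|P(-\theta)|\le Q_d(1+2\theta)\le e^{2d\sqrt\theta}\qquad(\theta\ge0).$$
*Moreover, $Q_d(1+\tau)\ge\frac12(1+\sqrt{2\tau})^d$ for $\tau\ge0$, and $|Q_d(\zeta)|\le(1+2|\zeta|)^d$ for $\zeta\in\mathbb C$.*

**Lemma 2.5.** *Let $s>1$. Suppose that $f:H\to\mathbb R$ extends to an entire function on the complexification of $H$, with*
$$\sup_{\|z\|\le R}|f(p+z)|\le C\exp\big(C(\log R)^{s/(s-1)}\big)\qquad(R\ge1). \tag{2.1}$$
*Then $f$ has $(P_s)$ at $p$.*

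*Proof.* Apply Cauchy's estimate on each line, with $\log R=\varepsilon k^{s-1}$ and $\varepsilon$ small. The $k$-th Taylor coefficient is at most $Ce^{-ck^s}$. Now truncate the series. □

The next lemma is the argument of [2, 12].

**Lemma 2.6.** *Suppose that $\ell_n=\|x_n\|^2-\|x_{n+1}\|^2\ge0$ and*
$$|\langle x_n,x_m\rangle-\langle x_{n+1},x_{m+1}\rangle|\le K(\ell_n+\ell_m)\qquad(n,m\geq0).$$
*Then the Cesàro means of $(x_n)$ converge strongly.*

*Proof.* There are numbers $c_k$ with $|\langle x_n,x_{n+k}\rangle-c_k|\le\varepsilon_n:=2K\sum_{i\ge n}\ell_i$ for all $n,k\ge0$. The kernel $c_{|i-j|}$ is a limit of Gram matrices. Hence it equals $\langle U^iu,U^ju\rangle$ for a unitary operator $U$ on some Hilbert space.

Put $M^N_m=m^{-1}\sum_{i=N}^{N+m-1}x_i$. The quantity $\|M^N_m-M^N_{m'}\|^2$ differs by at most $4\varepsilon_N$ from the same expression formed with $U^iu$. By von Neumann's mean ergodic theorem, its upper limit as $m,m'\to\infty$ is at most $4\varepsilon_N$. Since $M^0_m-M^N_m\to0$ for each $N$, the sequence $(M^0_m)$ is Cauchy. □

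Let $f$ be proper, lower semicontinuous and convex, with a minimizer $p$. We consider two schemes.

**(PP)** $x_{n+1}$ minimizes $f+\|\cdot-x_n\|^2/(2\gamma_n)$, where $\gamma_n>0$.

**(GD)** $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$. Here $f$ is differentiable, $\nabla f$ is $L$-Lipschitz on $B(p,2r)$, $x_0\in B(p,r)$ and $0<\gamma_n\le1/L$.

**Lemma 2.7.** *Both schemes satisfy*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\gamma_n\big(f(x_{n+1})-f(y)\big)\qquad(y\in H), \tag{2.2}$$
$$\|x_{n+1}-x_n\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2. \tag{2.3}$$

*Proof.* For (PP), both follow from $(x_n-x_{n+1})/\gamma_n\in\partial f(x_{n+1})$.

For (GD), let $x\in B(p,r)$ and $g=\nabla f(x)$. The descent lemma on $[x,x-g/L]$ and on $[p,p+g/L]$, together with convexity, gives
$$\langle g,x-p\rangle\ge f(x)-f(p)+\frac{\|g\|^2}{2L}\ge\frac{\|g\|^2}{L}.$$
This yields (2.3) and keeps the iterates in $B(p,r)$. The descent lemma on $[x_n,x_{n+1}]$ and convexity give (2.2). □

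## 3. Main Results

### 3.1. Polynomial mappings

Let $D\ni0$ be convex, let $A:D\to H$ satisfy $A0=0$, and let $\kappa\ge0$. Put
$$\Delta(x,y)=\langle Ax-Ay,x-y\rangle-\kappa\|Ax-Ay\|^2,\qquad q(x)=\Delta(x,0),$$
$$b(x,y)=q(x)+q(y)-\Delta(x,y)=\langle Ax,y\rangle+\langle Ay,x\rangle-2\kappa\langle Ax,Ay\rangle.$$
We assume $\Delta\ge0$. For $\kappa=0$ this says that $A$ is monotone. For $\kappa=1/2$ it says that $I-A$ is nonexpansive.

Note that $\Delta(x,y)$ is a quadratic form evaluated at $(x,Ax)-(y,Ay)$. Consequently, for $z=\lambda x+(1-\lambda)y$ and $\lambda\in[0,1]$,
$$\lambda\Delta(z,x)+(1-\lambda)\Delta(z,y)+\kappa\|Az-\lambda Ax-(1-\lambda)Ay\|^2=\lambda(1-\lambda)\Delta(x,y). \tag{3.1}$$

The first lemma derives the two-point inequality of [12] from a scalar condition on single lines.

**Lemma 3.1.** *Let $0<\theta\le1$ and $M\geq0$. Suppose that $w=x$ and $w=y$ both satisfy*
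$$w,\,-\theta w\in D,\qquad \Delta(w,-\theta w)\le Mq(w). \tag{3.2}$$
*Then $|b(x,y)|\le K(q(x)+q(y))$, where $K=(1+3M)/\theta$.*

*Proof.* Put $u=-\theta x$, $v=-\theta y$, $e_x=Ax+\theta^{-1}Au$ and $e_y=Ay+\theta^{-1}Av$. Apply (3.1) to $0=(\theta x+u)/(1+\theta)$. This gives
$$(1+\theta)q(x)+(1+\theta^{-1})q(u)+\theta\kappa\|e_x\|^2=\Delta(x,u)\le Mq(x).$$
Thus $q(u)\le\theta Mq(x)$ and $\kappa\|e_x\|^2\le Mq(x)/\theta$. The same estimates hold for $v$ and $e_y$.

Since $x+\theta^{-1}u=y+\theta^{-1}v=0$, bilinearity gives
$$b(x,y)+\theta^{-1}b(u,y)+\theta^{-1}b(x,v)+\theta^{-2}b(u,v)=-2\kappa\langle e_x,e_y\rangle.$$
We have $b(w,w')\le q(w)+q(w')$ for all $w,w'$, because $\Delta\ge0$. Applying this to the last three terms on the left, we obtain
$$-b(x,y)\le\big(\theta^{-1}+M+2M\theta^{-1}\big)\big(q(x)+q(y)\big).$$
The upper bound for $b(x,y)$ follows from $K\ge1$. □

**Lemma 3.2.** *If $A$ is polynomial of degree at most $d$, then (3.2) holds with $M=e^{4d\sqrt\theta}$ whenever $w,-\theta w\in D$.*

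*Proof.* The function $t\mapsto\Delta(w,tw)$ is a polynomial of degree at most $2d$. By (3.1) with $z=tw$, its values on $[0,1]$ lie in $[0,q(w)]$. Apply Lemma 2.4. □

**Theorem 3.3.** *Let $T:C\to C$ be nonexpansive and polynomial. Assume that $C$ is a closed ball, or that $T$ has a fixed point in the interior of the closed convex set $C$. Then, for every $x_0\in C$:*

(i) *the means $n^{-1}\sum_{k<n}T^kx_0$ converge strongly to a fixed point;*

(ii) *if $\alpha_n>0$, $\sup\alpha_n<1$ and $\sum\alpha_n=\infty$, then (1.1) converges strongly to a fixed point.*

*Proof.* Suppose that $C$ is a ball and that all fixed points lie on its boundary. By Lemma 2.3, both sequences converge weakly to a boundary point. A sequence in a Hilbert ball that converges weakly to a boundary point converges strongly.

We may therefore assume, after a translation, that $T0=0$ and $B(0,\rho)\subset C$. Put $A=I-T$. All iterates lie in $B(0,\|x_0\|)$. Hence Lemmas 3.1 and 3.2 apply to every pair of iterates, with a single $\theta$, for both $\kappa=0$ and $\kappa=1/2$.

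(i) For $\kappa=1/2$ we have $b(x,y)=\langle x,y\rangle-\langle Tx,Ty\rangle$ and $2q(x)=\|x\|^2-\|Tx\|^2$. Lemma 2.6 gives strong convergence, and Lemma 2.3 identifies the limit.

(ii) Take $\kappa=0$. Nonexpansiveness gives $\|Ax\|^2\le2q(x)$, and hence
$$\|x_n\|^2-\|x_{n+1}\|^2\ge2\alpha_n(1-\alpha_n)q(x_n).$$
Put $z_n=x_n$ and $\lambda_n=\alpha_n$. Then $\|x_n\|$ is nonincreasing, and
$$x_{n+1}=x_n-\lambda_nAz_n,\qquad \sum\lambda_n=\infty,\qquad\sum\lambda_n\big(q(z_n)+\|Az_n\|^2\big)<\infty. \tag{3.3}$$

Let $\Lambda=\sup\lambda_n$ and $t_n=\sum_{i<n}\lambda_i$. Let $x(\cdot)$ be the piecewise affine curve with $x(t_n)=x_n$. On $(t_n,t_{n+1})$ put
$$g(t)=Kq(z_n)+\Lambda\|Az_n\|^2.$$
Then $g$ is integrable on $(0,\infty)$, and $\|x(t)-z_n\|\le\Lambda\|Az_n\|$ on this interval.

Fix $h\ge0$. For $t\in(t_n,t_{n+1})$ and $t+h\in(t_m,t_{m+1})$, Lemma 3.1 gives
$$\frac d{dt}\langle x(t),x(t+h)\rangle\le-b(z_n,z_m)+2\Lambda\|Az_n\|\|Az_m\|\le g(t)+g(t+h).$$
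By (3.3), $x'$ is square integrable and $\|x_{n+1}-x_n\|\to0$. Therefore $x(t+h)-x(t)\to0$ and $\|x(t)\|\to\nu:=\lim\|x_n\|$. Integrating from $t$ to infinity, we obtain
$$\langle x(t),x(t+h)\rangle\ge\nu^2-2\int_t^\infty g .$$
Thus $\|x(t)-x(t+h)\|\to0$ uniformly in $h$, and $(x_n)$ converges strongly. Since $\liminf\|Az_n\|=0$, the limit is a zero of $A$. □

**Theorem 3.4.** *Let $A:D\to H$ be maximal monotone and polynomial, where $D$ is a linear subspace, and suppose that $A$ has a zero. Then:*

(i) *for every $x_0\in H$, the iterates $x_{n+1}=(I+\lambda_nA)^{-1}x_n$ converge strongly to a zero, provided $0<\inf\lambda_n\le\sup\lambda_n<\infty$;*

(ii) *for every $x\in\overline D$, the means $t^{-1}\int_0^tS(\tau)x\,d\tau$ converge strongly to a zero.*

*Proof.* Translate a zero to the origin. Lemmas 3.1 and 3.2 apply on all of $D$, with $\kappa=0$ and $\theta=1$.

(i) Put $z_n=x_{n+1}$. Then
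$$\|x_n\|^2-\|x_{n+1}\|^2=2\lambda_nq(z_n)+\lambda_n^2\|Az_n\|^2,$$
so (3.3) holds. The preceding proof applies, and the graph of $A$ is closed.

(ii) Let $x\in D$ and $x(t)=S(t)x$. Almost everywhere,
$$\frac d{dt}\langle x(t),x(t+h)\rangle=-b(x(t),x(t+h)),\qquad \frac d{dt}\|x(t)\|^2=-2q(x(t)).$$
Hence Lemma 2.6 applies to $(x(\tau+n))_n$ for every $\tau\in[0,1]$. Integration in $\tau$ and dominated convergence give strong convergence of the means. Nonexpansiveness extends this to $\overline D$, and Lemma 2.3 identifies the limit. □

The next corollary concerns the single-valued scheme of [9], with a constant relaxation parameter.

**Corollary 3.5.** *Let $G:H_1\to H_2$ be a nonzero bounded linear operator. Let $U$ and $S$ be nonexpansive polynomial mappings on $B(p,r)$ and $B(Gp,\|G\|r)$, respectively, with $Up=p$ and $SGp=Gp$. If $0<\alpha<1$ and $0<\gamma<\|G\|^{-2}$, then for every $x_0\in B(p,r)$ the scheme*
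$$u_k=x_k+\gamma G^*(S-I)Gx_k,\qquad x_{k+1}=(1-\alpha)u_k+\alpha Uu_k$$
*converges strongly to a point $x^*$ with $Ux^*=x^*$ and $SGx^*=Gx^*$.*

*Proof.* Both substeps are averaged polynomial mappings of $B(p,r)$ that fix $p$. Their composition is averaged, and its fixed points are their common fixed points [6, Chapter 4]. These are the solutions of the split problem in the ball.

Write the composition as $(1-\beta)I+\beta N$, with $0<\beta<1$ and $N$ nonexpansive. Then $N$ is polynomial and fixes $p$, so it maps the ball into itself. Apply Theorem 3.3(ii). □

**Remark 3.6.** Polynomiality was used only to verify (3.2). Odd mappings satisfy (3.2) with $\theta=1$ and $M=4$, so Lemma 3.1 covers both classes.

The room behind the zero required in (3.2) cannot be omitted from that lemma. The mapping $A(s,t)=(st-t^2/2,\,st-s^2/2)$ is monotone on the positive quadrant. With $\kappa=0$ it has $q(e_1)=q(e_2)=0$ but $b(e_1,e_2)=-1$.

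### 3.2. Convex functions and the exponent 4/3

As in [13, 22], we compare the orbit with reflections of its later points. Here the admissible reflection factor degenerates, so the comparison has to be made at carefully selected times.

**Theorem 3.7.** *Let $f$ be proper, lower semicontinuous and convex on $H$, with property $(P_{4/3})$ at one minimizer $p$. Then every sequence generated by (PP) or (GD) with $\sum\gamma_n=\infty$ converges strongly to a minimizer.*

*Proof.* Normalize $p=0$ and $f(0)=0$. Write $f_n=f(x_n)$ and $\ell_n=\|x_n\|^2-\|x_{n+1}\|^2$. By (2.2), $f_n$ is nonincreasing and $2\gamma_nf_{n+1}\le\ell_n$. Hence $f_n\to0$.

If some $f_n$ vanishes, (2.2) shows that the sequence is constant from then on. Otherwise, discard finitely many terms so that $0<f_n\le1$ for all $n$. Put $\mu=\min\{1,\rho/\|x_0\|\}$, with $\rho$ as in Definition 2.2.

**Step 1. Motion within one level.** For $j\ge0$ let
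$$I_j=\{n:e^{-j-1}<f_{n+1}\le e^{-j}\},\qquad L_j=\sum_{n\in I_j}\ell_n.$$
Then $\sum_jL_j<\infty$.

Suppose that $I_j=\{k,\dots,l\}$. By (2.3), $\|x_{k+1}-x_k\|^2\le L_j$. By (2.2) with $y=x_{k+1}$,
$$\|x_{l+1}-x_{k+1}\|^2\le\sum_{n=k+1}^l2\gamma_n(f_{k+1}-f_{n+1})\le(e-1)L_j.$$
Therefore
$$\|x_{l+1}-x_k\|\le3\sqrt{L_j}. \tag{3.4}$$

**Step 2. Reflection of a late iterate.** Let $J$ be a large integer, and let $m=m(J)$ be the first index with $f_m\le e^{-J}$. By $(P_{4/3})$, the function $t\mapsto f(t\mu x_m)$ is within $e^{-J}$, on $[-1,1]$, of a polynomial of degree at most $d=\lceil CJ^{3/4}\rceil$. By convexity, this function has values in $[0,e^{-J}]$ on $[0,1]$. Lemma 2.4 gives
$$f(-\theta\mu x_m)\le3e^{-J+2d\sqrt\theta}\qquad(0\le\theta\le1).$$

Let $n\in I_j$ with $J-j\ge5$, and choose $\sqrt\theta=\min\{1,(J-j)/(4d)\}$. Then
$$f(-\theta\mu x_m)\le e^{-j-1}<f_{n+1}.$$
Using $y=-\theta\mu x_m$ in (2.2), we get $2\langle x_{n+1}-x_n,x_m\rangle\le\ell_n/(\theta\mu)$. Consequently,
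$$\|x_n-x_m\|^2-\|x_{n+1}-x_m\|^2\le\Big(1+\frac1\mu+\frac{16d^2}{\mu(J-j)^2}\Big)\ell_n. \tag{3.5}$$

**Step 3. Early and recent levels.** Put $h=\lceil\sqrt J\rceil$. Write $\bigcup_{j<J-h}I_j=\{0,\dots,k-1\}$. Then $k\le m-1$, and $k\to\infty$ as $J\to\infty$.

The steps $k,\dots,m-2$ form the levels $J-h\le j<J$. By (3.4), (2.3) and the Cauchy–Schwarz inequality,
$$\|x_k-x_m\|^2\le2\ell_{m-1}+18h\sum_{J-h\le j<J}L_j.$$
Fix $N$, take $J$ so large that $k\ge N$, and sum (3.5) over $N\le n<k$. We obtain
$$\|x_N-x_m\|^2\le\Big(1+\frac1\mu\Big)\sum_{n\ge N}\ell_n+2\ell_{m-1}+CZ_J, \tag{3.6}$$
where
$$Z_J=\sum_{j<J}\frac{J^{3/2}L_j}{\max\{J-j,\sqrt J\}^2}$$
and $C$ is independent of $N$ and $J$.

**Step 4. Selection of times.** We claim that
$$\sup_{j\geq0}\sum_{J>j}\frac{\sqrt J}{\max\{J-j,\sqrt J\}^2}<\infty.$$
Indeed, a term with $J>2j$ is at most $4J^{-3/2}$. For $j\ge1$, the terms with $j<J\le2j$ have sum at most
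$$\sqrt{2j}\sum_{i\ge1}\max\{i,\sqrt j\}^{-2}\le3\sqrt2.$$

It follows that $\sum_JZ_J/J\le C\sum_jL_j<\infty$. Hence $Z_{J_i}\to0$ along some sequence $J_i\to\infty$. By (3.6), for every $N$,
$$\limsup_{i\to\infty}\|x_N-x_{m(J_i)}\|^2\le\Big(1+\frac1\mu\Big)\sum_{n\ge N}\ell_n.$$
The right side tends to zero as $N\to\infty$, so the triangle inequality shows that $(x_N)$ is Cauchy. Its limit is a minimizer by lower semicontinuity. □

**Remark 3.8.** By Lemma 2.5, the theorem applies to every entire convex function that has a minimizer and satisfies
$$\log\sup_{\|z\|\le R}|f(z)|=O((\log R)^4).$$
The next theorem shows that every exponent larger than 4 fails here.

### 3.3. An entire counterexample

**Theorem 3.9.** *Let $1<s<4/3$. There is a convex function $f:\ell^2\to\mathbb R$, with unique minimizer $0$, that extends to an entire function satisfying (2.1) at $0$. In particular, $f$ has $(P_s)$ at $0$. If $L$ is a Lipschitz constant of $\nabla f$ on $B(0,2)$, then some $z_0\in B(0,1)$ has the following properties.*

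(i) *For all steps $0<\gamma_t\le1/L$ with $\sum\gamma_t=\infty$, the iterates $z_{t+1}=z_t-\gamma_t\nabla f(z_t)$ converge weakly to $0$, while $\|z_t\|^2\ge1/8$.*

(ii) *The mapping $T=I-L^{-1}\nabla f$ is an analytic, firmly nonexpansive self-mapping of $B(0,1)$. Starting from $z_0$, neither its Cesàro means nor its Mann iterates with $\alpha_n\in(0,1]$ and $\sum\alpha_n=\infty$ converge strongly.*

As in [3, 14, 19], the orbit is turned slowly from one coordinate direction to the next. The new difficulty is to do this with polynomials of low degree. We use slack variables, so that each polynomial has to be small on only one side of the origin.

*Proof.* **Step 1. The function.** Put $a=2/(3s-2)\in(1,2)$ and
$$N_n=\lceil n^a\rceil,\qquad J_1=0,\qquad J_{n+1}=J_n+N_n.$$
An integer $j\ge0$ belongs to *stage* $n=n(j)$ if $J_n\le j<J_{n+1}$. For such $j$ put
$$\varphi_j=\frac{\pi(j-J_n)}{N_n},\qquad\psi_j(\xi)=\xi_n\cos\varphi_j+\xi_{n+1}\sin\varphi_j,\qquad\varepsilon_j=(j+1)^{-2}.$$

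Let $\Lambda_n=N_n+N_{n+1}$ and $d_n=\lceil\sqrt{N_n}(\Lambda_n+\log(32N_n^2))\rceil$. Define
$$\beta_n(t)=e^{-\Lambda_n}\int_0^t(t-\tau)\,Q_{d_n}(1-\tau)^2\,d\tau.$$
This is a nonnegative convex polynomial with $\beta_n(0)=\beta_n'(0)=0$. We have
$$\beta_n\le2e^{-\Lambda_n}\ \text{ on }[0,2],\qquad\beta_n\ge1\ \text{ on }(-\infty,-1/N_n]. \tag{3.7}$$
The first bound follows from $|Q_{d_n}|\le1$ on $[-1,1]$. For the second, put $\delta=1/N_n$. Lemma 2.4 gives
$$\beta_n(-\delta)\ge e^{-\Lambda_n}\frac{\delta^2}8Q_{d_n}(1+\delta/2)^2\ge\frac{\delta^2}{32}e^{-\Lambda_n+d_n\sqrt\delta}\ge1.$$

Identify $\ell^2$ with $\ell^2\oplus\ell^2$. Write $z=(\xi,\eta)$, where $\xi=(\xi_n)_{n\ge1}$ and $\eta=(\eta_j)_{j\ge0}$, and put $\sigma_j=\eta_j/\varepsilon_j$. Set
$$f(z)=\sum_{j\ge0}e^{-j}\Big[\sigma_j^2+\beta_{n(j)}\big(\sigma_j+\psi_j(\xi)\big)\Big]+\sum_{n\ge1}e^{-J_{n+1}}\xi_n^2.$$
This function is convex and nonnegative, and it vanishes only at $0$.

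**Step 2. Growth.** We have $d_n\le Cn^{3a/2}$ and $J_n+1\ge cn^{a+1}$. Since $3a/(2a+2)=1/s$, it follows that $d_{n(j)}\le C(j+1)^{1/s}$.

Let $z$ be complex, with $\|z\|\le R$ and $R\ge1$. By Lemma 2.4, the $j$-th term of the first series has modulus at most
$$2e^{-j}\big(7R(j+1)^2\big)^{2d_{n(j)}+2}\le C\exp\Big(-\frac j3+C(\log R)^{s/(s-1)}\Big).$$
Here we used
$$C(j+1)^{1/s}\log(j+2)\le j/3+C'$$
and Young's inequality. The second series is bounded by $R^2$.

Thus the series converge uniformly on complex balls, and (2.1) holds. Cauchy's estimates also show that $\nabla f$ is Lipschitz on bounded sets.

**Step 3. Points with small values.** For $k$ in stage $n\geq2$ define the closed convex cone
$$K_k=\{\xi:\ \xi_l=0\text{ for }l<n,\quad\psi_j(\xi)\ge0\text{ for }J_n\le j\le k\}.$$
For $\xi\in K_k$ define $\eta^k(\xi)$ by
$$\eta^k(\xi)_j=\begin{cases}0,&j\le k,\\ \varepsilon_j(\psi_j(\xi))_-,&j>k.\end{cases}$$
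We claim that
$$f(\xi,\eta^k(\xi))\le16e^{-k}\qquad(\xi\in K_k,\ \|\xi\|\le2). \tag{3.8}$$

For $j>k$, both $\sigma_j$ and $\sigma_j+\psi_j$ lie in $[0,2]$. These terms contribute at most $6\sum_{j>k}e^{-j}\le4e^{-k}$.

The terms of stages before $n-1$ vanish. For $j\le k$ in a stage $l\in\{n-1,n\}$, we have $\sigma_j=0$ and $0\le\psi_j\le2$. In stage $n-1$ this uses $\xi_{n-1}=0$ and $\xi_n\ge0$. By (3.7), each of these two stages contributes at most
$$4e^{-J_l-\Lambda_l}=4e^{-J_{l+2}}\le4e^{-k}.$$
The last series contributes at most $4e^{-k}$. This proves (3.8).

**Step 4. A gradient inequality.** Let
$$\Omega=\{z\in B(0,1):|\eta_j|\le\varepsilon_j\text{ for all }j\}.$$
We show that, for all large $k$, every $z\in\Omega$ with $e^{-k-1}<f(z)\le e^{-k}$ satisfies
$$\langle\nabla f(z),z\rangle+\tfrac12f(z)\le\delta_k\|\nabla f(z)\|,\qquad\delta_k=Ck^{-a/(a+1)}\log k. \tag{3.9}$$

Put $n=n(k+5)$, $N=N_n$ and $m=\lceil2\log N\rceil$. Then $N_{n-1}$ and $N$ are both comparable to $k^{a/(a+1)}$.

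If $j\le k-m$, then $e^jf(z)\le N^{-2}<1$. Hence $|\sigma_j|\le1/N$, and (3.7) gives $\sigma_j+\psi_j(\xi)>-1/N_{n(j)}$. Therefore
$$\psi_j(\xi)\ge-C/N\qquad(J_{n-1}\le j\le k-m). \tag{3.10}$$

The functions $g_l(\varphi)=\xi_l\cos\varphi+\xi_{l+1}\sin\varphi$ are 1-Lipschitz. Inequality (3.10) covers all indices of stage $n-1$ except at most the last $m+5$. Thus $g_{n-1}\ge-Cm/N$ on $[0,\pi]$. Taking $\varphi=0,\pi,\pi/2$ gives
$$|\xi_{n-1}|\le Cm/N,\qquad g_n(0)=\xi_n\ge-Cm/N.$$

Every $\varphi\in[0,\varphi_{k+5}]$ is within $(m+6)\pi/N$ of $0$ or of some $\varphi_j$ with $J_n\le j\le k-m$. Hence $g_n\ge-Cm/N$ on this interval. The last series in $f$ gives
$$\sum_{l\le n-2}\xi_l^2\le e^{J_{n-1}-k}\le e^{5-N_{n-1}}.$$
Computing the distance to the planar sector through its polar cone, we conclude that
$$\operatorname{dist}(\xi,K_{k+5})^2=\sum_{l<n}\xi_l^2+\max_{0\le\varphi\le\varphi_{k+5}}(g_n(\varphi))_-^2\le C(m/N)^2.$$

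Let $\xi'$ be twice the projection of $\xi$ onto $K_{k+5}$, and put $z'=(\xi',\eta')$ with $\eta'=\eta^{k+5}(\xi')$. By (3.8),
$$f(z')\le16e^{-k-5}\le f(z)/2.$$
For $j>k/2$ we have $|\eta_j'-2\eta_j|\le4\varepsilon_j$. For $j\le k/2$ we have $\eta_j'=0$, and
$$\sum_{j\le k/2}\eta_j^2\le e^{k/2}f(z)\le e^{-k/2}.$$
Thus $\|z'-2z\|\le\delta_k$, for a suitable constant in (3.9). By convexity,
$$\tfrac12f(z)\ge f(z')\ge f(z)+\langle\nabla f(z),z\rangle-\delta_k\|\nabla f(z)\|.$$
This is (3.9). Since $a>1$, we also have $\sum_k\delta_k^2<\infty$.

**Step 5. The orbit.** We first check that $\Omega$ is invariant under $z\mapsto z-\gamma\nabla f(z)$ for $0<\gamma\le1/L$. The unit ball is invariant by (2.3).

For fixed $\xi$ with $\|\xi\|\le1$, the derivative
$$\partial_{\eta_j}f=e^{-j}\varepsilon_j^{-1}\big[2\sigma_j+\beta_{n(j)}'(\sigma_j+\psi_j(\xi))\big]$$
depends only on $\eta_j$. It is $L$-Lipschitz on $[-\varepsilon_j,\varepsilon_j]$, positive at the right endpoint and negative at the left one. Hence $\eta_j\mapsto\eta_j-\gamma\partial_{\eta_j}f$ is nondecreasing on this interval and maps it into itself.

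For a large $n$, choose
$$z_0=\big(\tfrac12e_n,\ \eta^{J_n}(\tfrac12e_n)\big).$$
Then $z_0\in\Omega$ and $\|z_0\|^2\ge1/4$. By (3.8), $f(z_0)\le e^{-(J_n-3)}$.

Write $f_t=f(z_t)$ and $g_t=\nabla f(z_t)$. By (2.2), $f_t-f_{t+1}\ge\gamma_t\|g_t\|^2/2$. If $e^{-k-1}<f_t\le e^{-k}$, then (3.9) gives both
$$\langle g_t,z_t\rangle\le\delta_k\|g_t\|\qquad\text{and}\qquad f_t\le2\delta_k\|g_t\|.$$
Therefore
$$\|z_t\|^2-\|z_{t+1}\|^2\le2\gamma_t\langle g_t,z_t\rangle\le\frac{4\delta_k^2\gamma_t\|g_t\|^2}{f_t}\le8\delta_k^2\,\frac{f_t-f_{t+1}}{f_t}.$$
For fixed $k$, the last fractions have sum at most $e$. The total decrease of $\|z_t\|^2$ is thus at most
$$8e\sum_{k\ge J_n-3}\delta_k^2.$$
This is less than $1/8$ for large $n$, independently of the steps. Hence $\|z_t\|^2\ge1/8$.

By (2.2), $f_t\to0$. Weak lower semicontinuity and uniqueness of the minimizer then give $z_t\rightharpoonup0$. This proves (i).

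On the unit ball we have $0\le\nabla^2f\le LI$. Thus $T$ is firmly nonexpansive there, and $T0=0$. Its Mann iterates are the gradient iterates in (i).

Finally, take $\gamma_t=1/L$. The sequence $f_t$ is nonincreasing and summable, so $tf_t\to0$. For $\epsilon m\le t\le m$, (2.2) gives
$$\|z_m-z_t\|^2\le\frac{2(m-t)f_t}{L}\le\frac{2tf_t}{L\epsilon}.$$
Letting $m\to\infty$ and then $\epsilon\to0$, we find that $m^{-1}\sum_{t<m}z_t-z_m\to0$ in norm. So the Cesàro means do not converge strongly either. □

## 4. Conclusion

On a Hilbert ball, the strong convergence of Cesàro means and of Mann's iteration, with nonsummable parameters bounded away from 1, extends from linear to polynomial nonexpansive mappings. It does not extend to all analytic ones. For gradient descent on convex functions with the standard step restrictions, $(P_s)$ at a minimizer guarantees strong convergence exactly when $s\ge4/3$.

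We have not determined the corresponding threshold for nonexpansive mappings that do not arise from gradients. We also leave open the case of polynomial mappings on general convex sets without an interior fixed point. Our positive results do not cover general demicontractive or multi-valued mappings.
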